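\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\e}{\mathbf e}
\newcommand{\w}{\mathbf w}
\newcommand{\su}{\mathbf u}
\newcommand{\sv}{\mathbf v}

\title{\bf Trading Function Values for Gradients\\ in Deterministic Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
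\maketitle

\begin{abstract}
We ask how many \emph{function values} a deterministic algorithm needs to find a $(\delta,\epsilon)$-Goldstein stationary point of a Lipschitz function whose smoothness parameter $H$ is finite but huge. Gradient descent uses no values and $O(H\epsilon^{-2})$ gradients. The algorithm of Jordan, Kornowski, Lin, Shamir and Zampetakis uses many values, and depends on $H$ only logarithmically. We determine the trade-off between these extremes, up to a factor $O(\log(1/\epsilon))$ that does not depend on $H$.

The trade-off has two regimes. Using $S$ times fewer gradients than gradient descent takes $\widetilde\Theta(S\delta^{-1}\epsilon^{-1})$ function values when $S\le\epsilon^{-2}$. Beyond this point the cost grows only logarithmically, and for $S\ge\epsilon^{-4}$ it is $\Theta(\delta^{-1}\epsilon^{-3}\log S)$. In particular, gradient descent is optimal among deterministic algorithms that use $o(\delta^{-1}\epsilon^{-1})$ values. Our bounds also show that the deterministic first-order complexity of the problem is $\Theta(\delta^{-1}\epsilon^{-3}\log(H\delta/\epsilon))$, so derandomization costs a full binary search per gradient.
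\end{abstract}

\section{Introduction}

We consider the task of finding a $(\delta,\epsilon)$-Goldstein stationary point of an $L$-Lipschitz function $f:\R^d\to\R$, starting from a point whose suboptimality is at most $\Delta$. At such a point, some average of gradients taken within distance $\delta$ has norm at most $\epsilon$ \citep{Goldstein}. Since the work of \citet{Zhang}, this has been the standard goal in nonsmooth nonconvex optimization. A randomized algorithm attains it with $O(\Delta L^2/\delta\epsilon^3)$ gradients in any dimension, without ever evaluating $f$ itself \citep{CMO}.

\citet{JKLSZ} showed that deterministic algorithms behave very differently. They have no dimension-free rate, and without function values they have no finite guarantee at all. However, if $f$ is $H$-smooth, then the randomized rate can be recovered at a cost logarithmic in $H$. The method is to run a binary search on function values before every gradient that the algorithm adds to its average. The logarithm makes the result useful even for exponentially large $H$, such as the smoothness that their smoothing of ReLU networks produces.

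Function values thus serve as a substitute for randomness, and it is natural to count them separately from gradients. For finite $H$ one can do without them, since gradient descent succeeds with $O(\Delta H/\epsilon^2)$ gradients. Existing lower bounds leave open whether a handful of values would already remove the polynomial dependence on $H$. They also leave open whether one binary search could serve many iterations. We therefore ask:
\begin{quote}\centering
\textit{How many function values does a deterministic algorithm need\\ in order to use $S$ times fewer gradients than gradient descent?}
\end{quote}

\subsection{Our Contributions}

The problem has three dimensionless parameters,
\[
K:=\frac{\Delta}{\delta\epsilon},\qquad m:=\frac{L^2}{\epsilon^2},\qquad \kappa:=\frac{H\delta}{\epsilon}.
\]
Gradient descent uses $O(K\kappa)$ gradients, and the randomized rate is $O(Km)$. In this summary we assume that $f$ is only slightly smooth, meaning $\kappa\gtrsim m^3$. We also assume $1\lesssim K\le m$, which up to constants is the range of the lower bound of \citet{Kornowski-a}.

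\begin{enumerate}
\item \textbf{A lower bound that counts values and gradients separately (Theorem~\ref{thm:lower}).} For all $r\lesssim m$ and $k$ with $r^22^k\lesssim\kappa$, a deterministic algorithm needs either $\Omega(Krk)$ function values or $\Omega(K\kappa/(r2^k))$ gradients.

\item \textbf{An algorithm that rarely evaluates the function (Theorem~\ref{thm:upper}).} We give a deterministic algorithm that uses $O(Kr\log 2r)$ values and $O(K\kappa/r+Kr^2)$ gradients. Its number of values does not depend on $H$, and it needs no bound on $L$.

\item \textbf{The trade-off (Theorem~\ref{thm:tradeoff}).} The answer to our question lies between
\[
\Omega\big(K\min\{S,m\}\log(2+S/m)\big)\qquad\text{and}\qquad O\big(K\min\{S,m\}\log S\big).
\]
These bounds match for $S\ge m^2$, and otherwise differ by a factor $O(\log m)$. For $S\le m$, they say that optimal algorithms obey a product law:
\[
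(\text{number of values})\times(\text{number of gradients})=\widetilde\Theta\Big(\frac{\Delta^2H}{\delta\epsilon^3}\Big).
\]

\item \textbf{Optimality of both known algorithms (Corollaries~\ref{cor:gd} and~\ref{cor:total}).} Gradient descent is optimal given $o(K)$ values. If values and gradients are charged equally, the deterministic complexity is $\Theta(Km\log\kappa)$. Thus the logarithm in the rate of \citet{JKLSZ} is necessary as a multiplicative factor.
\end{enumerate}

\paragraph{Related work.} The closest lower bound is due to \citet{Kornowski-a}, who proved that zero-respecting algorithms need $\Omega(Km)$ first-order oracle calls. The deterministic lower bound of \citet{JKLSZ} was recently made exponential in $d$ \citep{Kornowski-b,DingYuan}. None of these bounds involves $H$. \citet{Chewi} compared having all function values with having none, for $\epsilon$-stationary points of smooth univariate functions. Appendix~\ref{app:related} gives further comparisons and credits the techniques we use.

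\section{Preliminaries and Technical Background}

\paragraph{Notation.} Vectors are in boldface, $\norm{\cdot}$ is the Euclidean norm, $\e_1$ is the first basis vector, and $x_1=\inner{\e_1,\x}$. We write $a_+=\max\{a,0\}$. Logarithms are in base $2$. Asymptotic notation hides only absolute constants, and a tilde also hides logarithmic factors.

\paragraph{Stationarity.} A function is $H$-smooth if its gradient exists and is $H$-Lipschitz. All functions in this paper are continuously differentiable, so the Goldstein subdifferential is
\[
\partial_\delta f(\x)=\mathrm{conv}\{\nabla f(\y):\norm{\y-\x}\le\delta\}.
\]
A point $\x$ is $(\delta,\epsilon)$-stationary if this set contains a vector of norm at most $\epsilon$. Given an initial point $\x_0$, let $\F_d$ be the class of $L$-Lipschitz, $H$-smooth functions $f:\R^d\to\R$ with $f(\x_0)-\inf f\le\Delta$.

Replacing $f$ by $\x\mapsto f(\delta\x)/(\delta\epsilon)$ turns $(\delta,\epsilon,\Delta,L,H)$ into $(1,1,K,\sqrt m,\kappa)$. We call these \emph{normalized units}.

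\paragraph{Algorithms and complexity.} A \emph{value query} at $\x$ returns $f(\x)$, and a \emph{gradient query} returns $\nabla f(\x)$. Both are exact. A \emph{$(V,N)$-algorithm} is a deterministic procedure that knows the parameters, adaptively makes at most $V$ value queries and at most $N$ gradient queries, and outputs a point. There is no restriction on where it queries. A standard first-order oracle call amounts to one query of each type.

\section{Lower bound for deterministic algorithms}

Our lower bound has two integer parameters. Varying $r$ gives the product law, and varying $k$ gives the logarithmic regime.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,\frac14]$ with the following property. Suppose $1/c\le K\le m$, and let $r,k$ be positive integers with $r\le cm$ and $r^22^k\le c\kappa$. Let
\[
V\le c\,Krk,\qquad N\le c\,\frac{K\kappa}{r2^k},\qquad d\ge 2(V+N)+3 .
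\]
Then for every $(V,N)$-algorithm there is $f\in\F_d$ for which neither the output nor any queried point is $(\delta,\epsilon)$-stationary.
\end{theorem}

The choice $r=k=1$ gives a quantitative form of the necessity of function values.

\begin{corollary}\label{cor:gd}
Suppose $1/c\le K\le m$ and $\kappa\ge2/c$. In high dimension, a deterministic algorithm that uses at most $c\Delta/(\delta\epsilon)$ function values needs $\Omega(\Delta H/\epsilon^2)$ gradients to find a $(\delta,\epsilon)$-stationary point.
\end{corollary}

At the other extreme, let $\kappa\ge m^3$, $r=\lfloor cm\rfloor$ and $k=\lfloor\frac16\log\kappa\rfloor$. Then $\kappa/(r^22^k)\ge\kappa^{1/6}/c^2\ge k/c$. Hence the theorem applies, and both of its budgets are at least $cKrk$.

\begin{corollary}\label{cor:total}
Suppose $1/c\le K\le m$ and $\kappa\ge m^3$. In high dimension, a deterministic algorithm needs
\[
\Omega\Big(\frac{\Delta L^2}{\delta\epsilon^3}\log\frac{H\delta}{\epsilon}\Big)
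\]
first-order oracle calls to find a $(\delta,\epsilon)$-stationary point.
\end{corollary}

We sketch the proof in normalized units, and give the details in Section~\ref{sec:lowerproof}. Divide the first coordinate axis into cells of length $1/r$. Initially the oracle reports slope $-1$ along this axis at every query. The function nevertheless has no net decrease, because each cell hides an upward step of height $1/r$ between the queried points. A value query in a cell halves the room available for keeping the step away from the queries, and $W$ gradient queries divide that room by about $W$.

After $k$ values or $W$ gradients in a cell, the oracle gives that cell up. It fixes the step and attaches to it a new direction, along which the step has slope of order $\sqrt r$. A unit ball meets $O(r)$ cells, so averaging these orthogonal slopes still leaves a vector of constant norm. Hence the exposed steps create no stationary point. Each abandoned cell adds $O(1/r)$ to the range of the function, so the oracle can afford to give up about $Kr$ cells.

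The steps that are still hidden enter the function \emph{additively}. This is what allows us to count the two kinds of queries separately. If they were composed with a nonlinear function, the chain rule would disclose their values to gradient queries.

\section{Deterministic algorithms with few function values}

\begin{theorem}\label{thm:upper}
Let $K,m\ge1$. In every dimension, and for all positive integers $r$ and $k$, there are deterministic algorithms that return a $(\delta,\epsilon)$-stationary point of any $f\in\F_d$ using
\begin{enumerate}
\item[(a)] $O(Kr\log 2r)$ function values and $O(K\kappa/r+Kr^2)$ gradients;
\item[(b)] $O(Kmk)$ function values and $O(K\kappa/2^k+Km)$ gradients.
\end{enumerate}
Part (a) does not require $f$ to be Lipschitz.
\end{theorem}

Part (b) comes from stopping the usual binary search early, and with $k=\lceil\log\kappa\rceil$ it matches Corollary~\ref{cor:total}. The new algorithmic idea is in part (a).

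We describe the algorithms in normalized units. Both maintain a direction $\sv$ with $\norm\sv\le1$. Call a gradient $\g$ a \emph{witness against $\sv$} if
\begin{equation}\label{eq:witness}
\inner{\g,\sv}\ \ge\ \frac{\norm\g^2}{2r}-\frac12 .
\end{equation}
Algorithm~\ref{alg:collect} repeatedly calls a subroutine that either decreases $f$ or finds a witness. Once it has collected $r$ witnesses in one neighborhood, their average is small.

\begin{algorithm}[t]
\caption{\textsc{Collect}$(\x_0,r,\textsc{Probe})$}\label{alg:collect}
\begin{algorithmic}[1]
\STATE Set $\x\leftarrow\x_0$, $\bar\x\leftarrow\x_0$, $\sv\leftarrow\mathbf 0$, $q\leftarrow0$.
\WHILE{$q<r$}
\IF{$\textsc{Probe}(\x,\sv)$ returns a witness $\g$}
\STATE Set $\sv\leftarrow\sv-\g/r$ and $q\leftarrow q+1$.
\ELSE
\STATE Set $\x$ to the point that it returned.
\STATE If $f(\x)\le f(\bar\x)-\frac1{16}$, start a new epoch: $\bar\x\leftarrow\x$, $\sv\leftarrow\mathbf 0$, $q\leftarrow0$.
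\ENDIF
\ENDWHILE
\STATE \textbf{Output:} $\bar\x$.
\end{algorithmic}
\end{algorithm}

If $r\ge4m$, the quadratic term in \eqref{eq:witness} is at most $1/8$, and a line search can serve as the subroutine. For smaller $r$ a line search no longer suffices, because it has no control over the norm of the gradient it finds.

We use Algorithm~\ref{alg:drift} instead. It alternates gradient steps with moves along $\sv$ that are about $r$ times longer than smoothness justifies, and it evaluates $f$ only at the end of the run. If $f$ did not decrease enough, then some move failed. The gradients along that move may all be too large to be witnesses. However, if the gradient varies greatly along a short segment, then a small sideways shift makes part of the segment rise much more steeply. Lemma~\ref{lem:audit} shows that either the original segment or the shifted one contains a witness. The full analysis is in Section~\ref{sec:upperproof}.

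\begin{algorithm}[t]
\caption{\textsc{Drift}$(\x,\sv)$}\label{alg:drift}
\begin{algorithmic}[1]
\STATE Set $\eta=1/(16\kappa)$, $s=r\eta$ and $\y_0=\x$.
\STATE For $j=0,1,\dots$ compute
\[
\g_j=\nabla f(\y_j+s\sv),\qquad \y_{j+1}=\y_j+s\sv-\frac{\g_j}{\kappa},\qquad \omega_j=\frac s4+\frac{\norm{\g_j}^2}{4\kappa},
\]
and stop at the first $J$ with $\sum_{j<J}\omega_j\ge1/r$.
\STATE Write $\phi_j=f(\y_j)+\sum_{i<j}\omega_i$. Evaluate $\phi_0$ and $\phi_J$. If $\phi_J\le\phi_0$, \textbf{return} $\y_J$.
\STATE Using at most $\lceil\log r\rceil$ bisections, find $a<b$ with $\phi_b>\phi_a$ and $b-a\le\lceil J/r\rceil$.
\FOR{$j=a,\dots,b-1$}
\STATE Query the gradients at $\p_i=\y_j+i\eta\sv$ for $0\le i\le r$.
\STATE Let $\h$ be the longest of the vectors $\g_j-\nabla f(\p_i)$, and set $\z=\h/(2\kappa)$.
\STATE Query the gradients at $\p_i+\z$ for $0\le i\le r$.
\STATE If one of these $2(r+1)$ gradients is a witness against $\sv$, \textbf{return} it.
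\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{The trade-off between values and gradients}

Let $V(S)$ be the least $V$ such that, in every dimension $d$, some $\big(V,\frac{\Delta H}{S\epsilon^2}\big)$-algorithm returns a $(\delta,\epsilon)$-stationary point of every $f\in\F_d$.

\begin{theorem}\label{thm:tradeoff}
There is an absolute constant $C$ such that if $C\le K\le m$, $\kappa\ge Cm^3$ and $C\le S\le\kappa/(Cm)$, then
\[
\Omega\Big(K\min\{S,m\}\log\big(2+\tfrac Sm\big)\Big)\ \le\ V(S)\ \le\ O\Big(K\min\{S,m\}\log S\Big).
\]
\end{theorem}

Up to constants, the range of $S$ covers every gradient budget from that of gradient descent down to the randomized rate. The proof is in Section~\ref{sec:tradeoffproof}.

For example, fix $\Delta,L,\delta,\epsilon$ and let $H$ grow. An algorithm that is allowed $H^{0.99}$ gradients still needs $\Omega(Km\log H)$ function values. With a constant factor more values, $O(Km)$ gradients suffice.

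\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

We work in normalized units. Let $W\ge1$ be an integer to be chosen later, and set $\lambda:=2^{k+3}Wr$. We first describe the oracle's strategy within one cell. The function $\rho$ below is the derivative of the hidden step.

\begin{lemma}\label{lem:cell}
Let $I$ be an interval of length $1/r$. Suppose points of $I$ are presented one at a time, at most $k$ of them as value points and at most $W$ as gradient points. One can announce a number $y(\tau)$ on the arrival of each value point $\tau$ so that, whenever the process stops, there is a $\lambda$-Lipschitz function $\rho:\R\to[0,2]$ such that:
\begin{enumerate}
\item[(i)] $\rho$ vanishes outside the interior of $I$ and at every presented point;
\item[(ii)] $\int_\R\rho=1/r$, and $\int_{-\infty}^\tau\rho=y(\tau)$ for every value point $\tau$.
\end{enumerate}
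\end{lemma}

\begin{proof}
The value points cut $I$ into gaps. We assign the gaps nonnegative masses that sum to $1/r$. Let $\mu_i=2^{-i-1}/r$. We maintain the invariant that after $i$ value points, a gap of length $\ell$ has mass at most $2(\ell-\mu_i)_+$. Initially this holds with equality. When a value point splits a gap into parts of lengths $\ell_1$ and $\ell_2$, the inequality
\[
(\ell_1+\ell_2-\mu_i)_+\le(\ell_1-\mu_{i+1})_++(\ell_2-\mu_{i+1})_+
\]
lets us divide its mass so that the invariant persists. We announce the total mass to the left of the new point. Later splits do not change this quantity.

When the process stops, let $Z$ consist of the presented points and the endpoints of $I$. Set $h=\mu_k/(W+1)$ and $\rho_0(t)=2\min\{1,\dist(t,Z)/h\}$. Consider a gap of length $\ell$. Relative to the constant function $2$, each of its at most $W$ interior points in $Z$ removes at most $2h$ from the integral, and each endpoint removes at most $h$. So the integral of $\rho_0$ over the gap is at least $2(\ell-\mu_k)_+$, which is at least the mass of the gap.

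On each gap, define $\rho$ by multiplying $\rho_0$ by the factor in $[0,1]$ that gives the assigned mass. Set $\rho=0$ outside $I$. Then $\rho$ vanishes on $Z$, and its Lipschitz constant is at most $2/h\le\lambda$.
\end{proof}

\paragraph{Building blocks.} For $j\in\mathbb Z$, let $I_j=[j/r,(j+1)/r)$ be the $j$-th cell. Each cell will eventually receive a function $\rho_j$ from Lemma~\ref{lem:cell}. Let $D_j(t)=\int_0^t\rho_j$. Then $|D_j|\le1/r$, and only finitely many $D_j$ are nonzero on any bounded interval. Define
\[
\gamma(X)=\big((1-X^2)_+\big)^2,\qquad\theta(X)=\int_0^X|\gamma'|,\qquad\sigma(X)=\int_0^X\min\{1,(2-|\xi|)_+\}\,d\xi .
\]
These three functions are $O(1)$-smooth. They satisfy $|\gamma'|\le2$, $|\theta|\le1$ and $|\sigma|\le2$, and $\sigma(X)=X$ on $[-1,1]$. A cell that is given up will contribute the function
\[
\Lambda_j(t,X):=\gamma(X)\int_1^2D_j(t-\xi X)\,d\xi-\frac{\theta(X)}r .
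\]
As $|X|$ grows, the step in $\Lambda_j$ moves, spreads out and fades. The spreading prevents many steep steps from piling up at one point.

We record three properties. Since $\gamma(0)=1$ and $\gamma'(0)=\theta(0)=\theta'(0)=0$,
\begin{equation}\label{eq:zero}
\Lambda_j(t,0)=D_j(t),\qquad \nabla\Lambda_j(t,0)=\rho_j(t)\cdot\big(1,-\tfrac32\big).
\end{equation}
Since $\rho_j\ge0$ and $|D_j|\le1/r$,
\begin{equation}\label{eq:mono}
(\partial_t+\partial_X)\Lambda_j=\gamma(X)\int_1^2(1-\xi)\rho_j(t-\xi X)\,d\xi+\gamma'(X)\int_1^2D_j(t-\xi X)\,d\xi-\frac{|\gamma'(X)|}r\le0 .
\end{equation}
Since $\gamma$ vanishes outside $[-1,1]$,
\begin{equation}\label{eq:far}
\dist(t,I_j)>2\quad\Longrightarrow\quad\partial_t\Lambda_j(t,X)=0\ \text{ for all }X.
\end{equation}
We write $\mathcal N(t)=\{j:\dist(t,I_j)\le3\}$, and note that $|\mathcal N(t)|\le6r+2\le8r$.

\paragraph{The resisting oracle.} We describe answers for a function $F$. The algorithm receives these answers multiplied by $4$, and the hard instance is $f=4F$.

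Every cell is initially \emph{open} and runs its own copy of the strategy of Lemma~\ref{lem:cell}. Let $\C$ be the set of cells that have been \emph{closed} so far. For $j\in\C$, the function $\rho_j$ and a unit vector $\su_j$ are already fixed. Let
\[
\Phi(\x)=-x_1+\sum_{j\in\C}\Lambda_j\big(x_1,\sqrt r\inner{\su_j,\x}\big).
\]
A query at $\x$ is handled as follows.
\begin{enumerate}
\item If the cell containing $x_1$ is open, present $x_1$ to it as a value point or a gradient point, according to the type of the query.
\item Answer a gradient query with $\nabla\Phi(\x)$, and a value query with $\Phi(\x)+\sum_{j\notin\C}D_j(x_1)$.
\item If the cell $I_j$ containing $x_1$ has just received its $k$-th value point or its $W$-th gradient point, close it. To do so, fix $\rho_j$ by Lemma~\ref{lem:cell}, and choose a unit vector $\su_j$ orthogonal to $\e_1$, to the previously chosen vectors, and to all queries so far.
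\end{enumerate}
The sum in the second step is already determined. Indeed, $\int_{-\infty}^t\rho_j$ equals $0$ to the left of the interior of $I_j$ and $1/r$ to its right. This covers $t=0$, and it covers $t=x_1$ unless $x_1\in I_j$, in which case the integral has just been announced.

Once the algorithm has produced its output, fix $\rho_j$ for all cells that are still open. Choose a unit vector $\su_*$ orthogonal to $\e_1$, to all $\su_j$, to all queries and to the output. At most $V+N$ cells are closed, so all these choices are possible when $d\ge2(V+N)+3$. From now on $\C$ is the final set of closed cells. Its size $n$ satisfies
\begin{equation}\label{eq:n}
n\le V/k+N/W .
\end{equation}
Define
\[
F(\x):=-x_1+\sum_{j\notin\C}D_j\big(x_1-\sigma(\inner{\su_*,\x})\big)+\sum_{j\in\C}\Lambda_j\big(x_1,\sqrt r\inner{\su_j,\x}\big).
\]

\begin{lemma}\label{lem:F}
The function $F$ has the following properties.
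\begin{enumerate}
\item[(i)] It agrees with all of the oracle's answers.
\item[(ii)] If $\inner{\su_*,\x}=0$, then every vector in the Goldstein subdifferential $\partial_1F(\x)$ has norm at least $1/\sqrt{10}$.
\item[(iii)] $|F|\le3+3n/r$.
\item[(iv)] It is $O(\sqrt r+\sqrt{n/r})$-Lipschitz.
\item[(v)] It is $O(2^kWr^2)$-smooth.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} Let $\x$ be a query, and let $j$ be a cell that was open when $\x$ was queried. Then $\rho_j(x_1)=0$ by Lemma~\ref{lem:cell}(i). Moreover, $\x$ is orthogonal to $\su_*$, and also to $\su_j$ if the cell was eventually closed. By \eqref{eq:zero}, in both cases the $j$-th term of $F$ has value $D_j(x_1)$ and gradient zero at $\x$. The remaining terms form the function $\Phi$ that was used to answer the query.

\emph{(ii)} Let
\[
\w=\e_1+\su_*+\frac1{\sqrt r}\sum_{j\in\C\cap\mathcal N(x_1)}\su_j,\qquad\text{so that }\norm\w^2\le10.
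\]
We differentiate $F$ along $\w$ at a point $\y$ with $\norm{\y-\x}\le1$. The term $-y_1$ contributes $-1$. Open cells contribute $0$, because $\sigma'(\inner{\su_*,\y})=1$. Closed cells in $\mathcal N(x_1)$ contribute at most $0$ by \eqref{eq:mono}, and the other closed cells contribute $0$ by \eqref{eq:far}. Thus $\inner{\nabla F(\y),\w}\le-1$. This inequality is preserved by convex combinations, which gives the claim.

\emph{(iii)} The function $R(t)=-t+\sum_{j\in\mathbb Z}D_j(t)$ is $1$-Lipschitz and vanishes at all cell endpoints, so $|R|\le1$. With $t'=x_1-\sigma(\inner{\su_*,\x})$, we have
\[
F(\x)=R(t')-\sigma(\inner{\su_*,\x})+\sum_{j\in\C}\Big(\Lambda_j\big(x_1,\sqrt r\inner{\su_j,\x}\big)-D_j(t')\Big).
\]
Now use $|\sigma|\le2$, $|\Lambda_j|\le2/r$ and $|D_j|\le1/r$.

\emph{(iv)} The function $\sum_{j\notin\C}\rho_j$ takes values in $[0,2]$ and is $\lambda$-Lipschitz. Hence the first two terms of $F$ form an $O(1)$-Lipschitz and $O(\lambda)$-smooth function. Writing $t=x_1$ and $X_j=\sqrt r\inner{\su_j,\x}$, the gradient of the third term is
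\begin{equation}\label{eq:grad}
\Big(\sum_{j\in\C}\partial_t\Lambda_j(t,X_j)\Big)\e_1+\sqrt r\sum_{j\in\C}\partial_X\Lambda_j(t,X_j)\,\su_j .
\end{equation}
Let
\[
\beta_j:=\partial_t\Lambda_j(t,X_j)=\gamma(X_j)\int_1^2\rho_j(t-\xi X_j)\,d\xi\in[0,2].
\]
Suppose $\beta_j\ne0$ and $\dist(t,I_j)\ge i/r$ for an integer $i\ge1$. Then $|X_j|\ge i/(2r)$, and a change of variables gives $\beta_j\le1/(r|X_j|)\le2/i$. Treating the cell of $t$ and its two neighbors separately, we obtain
\[
\sum_{j\in\C}\beta_j^2\le3\cdot4+2\sum_{i\ge1}\frac4{i^2}\le26 .
\]
By \eqref{eq:far}, at most $8r$ of the $\beta_j$ are nonzero, so $\sum_j\beta_j=O(\sqrt r)$. Also $|\partial_X\Lambda_j(t,X_j)|\le2\beta_j+4/r$. Since the $\su_j$ are orthonormal, the vector \eqref{eq:grad} has norm $O(\sqrt r+\sqrt{n/r})$.

\emph{(v)} It suffices to compare \eqref{eq:grad} at points $\x,\x'$ with $\norm{\x-\x'}\le1$. Let $t',X_j'$ be the coordinates corresponding to $\x'$, and let $b_j=\norm{\nabla\Lambda_j(t,X_j)-\nabla\Lambda_j(t',X_j')}$. Each $\Lambda_j$ is $O(\lambda)$-smooth on $\R^2$, so
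\[
b_j=O(\lambda)\big(|t-t'|+|X_j-X_j'|\big).
\]
For $j\notin\mathcal N(t)$ the term $|t-t'|$ can be dropped, because by \eqref{eq:far} the function $\Lambda_j$ does not depend on its first argument near $[t-1,t+1]$. We have $|\mathcal N(t)|\le8r$ and $\sum_j|X_j-X_j'|^2\le r\norm{\x-\x'}^2$. Therefore
\[
\sum_{j\in\C}b_j^2=O(\lambda^2r)\norm{\x-\x'}^2 .
\]
At both points, only cells in $\mathcal N(t)$ contribute to the first sum in \eqref{eq:grad}. By Cauchy--Schwarz for the first sum and orthonormality for the second, the vector \eqref{eq:grad} changes by at most $O(\sqrt r)(\sum_jb_j^2)^{1/2}=O(\lambda r)\norm{\x-\x'}$.
\end{proof}

We now choose the parameters. By Lemma~\ref{lem:F}(v), there is an absolute constant $c_1>0$ such that $f=4F$ is $\kappa$-smooth for $W=\lfloor c_1\kappa/(r^22^k)\rfloor$. If $c\le c_1$, then $W\ge1$, and hence $W\ge c_1\kappa/(2r^22^k)$. By \eqref{eq:n},
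\[
n/r\le c\,(1+2/c_1)\,K .
\]
Recall that $1/c\le K\le m$ and $r\le cm$. For a small enough absolute constant $c$, parts (iii) and (iv) show that $\sup f-\inf f\le K$ and that $f$ is $\sqrt m$-Lipschitz. Thus $f\in\F_d$.

By part (i), the algorithm run on $f$ makes exactly the queries above and produces the same output. All of these points are orthogonal to $\su_*$. Since $4/\sqrt{10}>1$, part (ii) shows that none of them is $(1,1)$-stationary. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upperproof}

We work in normalized units and find an $(18,1)$-stationary point. Applying this with $\delta/18$ in place of $\delta$ proves the theorem, since it changes $K$ and $\kappa$ only by constant factors.

Call a subroutine $\textsc{Probe}(\x,\sv)$ \emph{valid} if, whenever $\norm\sv\le1$, it returns one of the following:
\begin{itemize}
\item a witness against $\sv$ that is the gradient of $f$ at a point within distance $17$ of $\x$;
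\item a point $\x'$ with $f(\x)-f(\x')\ge\frac1{16}\max\{1/r,\norm{\x'-\x}\}$.
\end{itemize}

\begin{lemma}\label{lem:collect}
Given a valid subroutine, Algorithm~\ref{alg:collect} returns an $(18,1)$-stationary point after $O(Kr)$ calls to it and $O(Kr)$ further value queries.
\end{lemma}

\begin{proof}
If $\g$ is a witness against $\sv$, then
\[
\norm{\sv-\g/r}^2=\norm\sv^2-\frac2r\Big(\inner{\g,\sv}-\frac{\norm\g^2}{2r}\Big)\le\norm\sv^2+\frac1r .
\]
Hence $\norm\sv^2\le q/r\le1$ throughout. At every call, summing over the moves of the current epoch gives $\norm{\x-\bar\x}\le16(f(\bar\x)-f(\x))<1$. So all witnesses of an epoch are gradients at points within distance $18$ of $\bar\x$. When $q=r$ their average is $-\sv$, which shows that $\bar\x$ is $(18,1)$-stationary.

An epoch contains at most $r$ witnesses and at most $r$ moves. Every completed epoch decreases $f$ by at least $1/16$, so there are at most $16K+1$ epochs.
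\end{proof}

\paragraph{Part (a).} If $r>\kappa$, gradient descent already satisfies the claimed bounds. So assume $r\le\kappa$, which gives $s\le1/16$. The main step is the following lemma.

\begin{lemma}\label{lem:audit}
Let $\norm\sv\le1$. If iteration $j$ of the loop in Algorithm~\ref{alg:drift} finds no witness, then $f(\y_{j+1})\le f(\y_j)-\omega_j$.
\end{lemma}

\begin{proof}
Write $\g=\g_j=\nabla f(\p_r)$, and let $l$ be an index with $\h=\g-\nabla f(\p_l)$. By the choice of $\h$, we have $\norm{\nabla f(\p_i)}\le\norm\g+\norm\h$ for all $i$. Since $\kappa\norm\z=\norm\h/2$, all $2(r+1)$ queried gradients have norm at most $G:=\norm\g+\frac32\norm\h$. None of them is a witness, so by smoothness each queried point $\p$ satisfies
\[
f(\p+\eta\sv)-f(\p)\le\eta\inner{\nabla f(\p),\sv}+\frac{\kappa\eta^2}2\le\eta\Big(\frac{G^2}{2r}-\frac14\Big).
\]
Sum this over the $r$ points $\p_0,\dots,\p_{l-1},\p_l+\z,\dots,\p_{r-1}+\z$ to obtain
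\begin{equation}\label{eq:sum}
\big[f(\p_l)-f(\p_0)\big]+\big[f(\p_r+\z)-f(\p_l+\z)\big]\le\frac{G^2}{32\kappa}-\frac s4 .
\end{equation}
Smoothness at $\p_r$ and at $\p_l$ shows that the shifted segment rises more than the original:
\[
f(\p_r+\z)-f(\p_l+\z)\ge f(\p_r)-f(\p_l)+\inner{\h,\z}-\kappa\norm\z^2=f(\p_r)-f(\p_l)+\frac{\norm\h^2}{4\kappa}.
\]
Substitute this into \eqref{eq:sum} and use $G^2\le2\norm\g^2+\frac92\norm\h^2$. This gives
\[
f(\p_r)-f(\p_0)\le\frac{\norm\g^2}{16\kappa}+\Big(\frac9{64}-\frac14\Big)\frac{\norm\h^2}\kappa-\frac s4\le\frac{\norm\g^2}{16\kappa}-\frac s4 .
\]
Finally, $\p_0=\y_j$, and $\y_{j+1}=\p_r-\g/\kappa$ satisfies $f(\y_{j+1})\le f(\p_r)-\norm\g^2/(2\kappa)$. Adding the last two inequalities proves the lemma.
\end{proof}

We now check that \textsc{Drift} is valid. Since $\norm{\g_j}\le\frac1{16}+4\norm{\g_j}^2$ and $\frac1{16\kappa}\le s$,
\begin{equation}\label{eq:move}
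\norm{\y_{j+1}-\y_j}\le s+\frac{\norm{\g_j}}\kappa\le2s+\frac{4\norm{\g_j}^2}\kappa\le16\,\omega_j .
\end{equation}
If $\phi_J\le\phi_0$, then
\[
f(\x)-f(\y_J)\ge\sum_{j<J}\omega_j\ge\max\Big\{\frac1r,\frac{\norm{\y_J-\x}}{16}\Big\},
\]
as required.

Otherwise $\phi_J>\phi_0$. Each bisection keeps a half of the index range across which $\phi$ increases, so the indices $a,b$ are found. Some $j\in[a,b)$ has $\phi_{j+1}>\phi_j$, and by Lemma~\ref{lem:audit} the loop returns a witness. It remains to locate this witness. For $j<J$, the minimality of $J$ and \eqref{eq:move} give $\norm{\y_j-\x}<16/r$. Also $\norm\h\le\kappa s$, so every point queried in iteration $j$ is within $3s/2\le1$ of $\y_j$. The witness therefore comes from a point within distance $17$ of $\x$.

Since $\omega_j\ge r/(64\kappa)$, we have $J\le\lceil64\kappa/r^2\rceil$. One call to \textsc{Drift} thus uses at most $2+\lceil\log r\rceil$ values and at most $J+2(r+1)\lceil J/r\rceil=O(\kappa/r^2+r)$ gradients. Lemma~\ref{lem:collect} gives part (a).

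\paragraph{Part (b).} Run Algorithm~\ref{alg:collect} with $r=\lceil4m\rceil$ and the following subroutine. Let $\phi(\tau)=f(\x+\tau\sv)+\tau/4$. If $\phi(1/r)\le\phi(0)$, return the point $\x+\sv/r$.

Otherwise, $k$ bisections give a subinterval of $[0,1/r]$ of length $2^{-k}/r$ across which $\phi$ increases. By the mean value theorem, it contains some $\tau$ with $\inner{\nabla f(\x+\tau\sv),\sv}>-1/4$. Query the gradients on a grid of spacing at most $1/(8\kappa)$ in this subinterval. By smoothness, one of them satisfies
\[
\inner{\g,\sv}>-\frac38\ge\frac{\norm\g^2}{2r}-\frac12,
\]
where we used $\norm\g^2\le m$. Return this witness.

The subroutine is valid. It uses at most $k+2$ values and $2+8\kappa2^{-k}/r$ gradients, so Lemma~\ref{lem:collect} gives part (b). \qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{sec:tradeoffproof}

The gradient budget is $N=K\kappa/S$. For the lower bound, let
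\[
r=\Big\lfloor\frac c3\min\{S,m\}\Big\rfloor,\qquad k=\Big\lfloor\log\big(2+\sqrt{S/m}\big)\Big\rfloor .
\]
Both are positive when $C\ge3/c$, and $r\le cm$. Since $\min\{S,m\}\cdot(2+\sqrt{S/m})\le3S$, we have $r2^k\le cS$, that is, $N\le cK\kappa/(r2^k)$. Since $S\le\kappa/m$ and $m^2\le\kappa$, we also have
\[
r^22^k\le\frac c3\,m^2\Big(2+\frac{\sqrt\kappa}m\Big)\le c\kappa .
\]
Theorem~\ref{thm:lower} now gives $V(S)>cKrk=\Omega(K\min\{S,m\}\log(2+S/m))$.

For the upper bound, let $A\ge1$ be the constant hidden in the gradient counts of Theorem~\ref{thm:upper}. If $S\le m$, apply part (a) with $r=\lceil2AS\rceil$. For large $C$, the assumption $\kappa\ge Cm^3$ makes each of $AK\kappa/r$ and $AKr^2$ at most $N/2$, and the algorithm uses $O(KS\log S)$ values.

If $S>m$, apply part (b) with $k=\lceil\log(2AS)\rceil$. For large $C$, the assumption $S\le\kappa/(Cm)$ makes each of $AK\kappa/2^k$ and $AKm$ at most $N/2$, and the algorithm uses $O(Km\log S)$ values. \qed

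\section{Conclusion}

We have measured what function values are worth to a deterministic algorithm that seeks Goldstein stationary points of a slightly smooth function. Fewer than about $\Delta/\delta\epsilon$ values do not improve on gradient descent. From there until about $\Delta L^2/\delta\epsilon^3$ values, the number of gradients is inversely proportional to the number of values, up to a logarithmic factor. Beyond that it falls exponentially, and any polynomial improvement in the dependence on $H$ costs as many values as a binary search in every iteration.

Our bounds match up to constants for $S\ge m^2$, as do our bounds on the total number of oracle calls. In the regime of the product law they differ by a factor of $\log S$, which comes from the bisection in Algorithm~\ref{alg:drift}. We have not closed this gap.
\begin{quote}
\textbf{Open problem:} \textit{For $S\le L^2/\epsilon^2$, is $V(S)$ of order $\frac{\Delta}{\delta\epsilon}\,S\log S$?}
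\end{quote}

\begin{thebibliography}{99}

\bibitem[Carmon et~al.(2017)]{Guilty}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. In \emph{ICML}, 2017.

\bibitem[Carmon et~al.(2020)]{Carmon}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem[Chewi et~al.(2023)]{Chewi}
S.~Chewi, S.~Bubeck, and A.~Salim. On the complexity of finding stationary points of smooth functions in one dimension. In \emph{ALT}, 2023.

\bibitem[Cutkosky et~al.(2023)]{CMO}
A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.

\bibitem[Davis et~al.(2022)]{Davis}
D.~Davis, D.~Drusvyatskiy, Y.~T. Lee, S.~Padmanabhan, and G.~Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In \emph{NeurIPS}, 2022.

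\bibitem[Ding and Yuan(2026)]{DingYuan}
Y.~Ding and Y.~Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

\bibitem[Goldstein(1977)]{Goldstein}
A.~Goldstein. Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 13:14--22, 1977.

\bibitem[Jordan et~al.(2023)]{JKLSZ}
M.~I. Jordan, G.~Kornowski, T.~Lin, O.~Shamir, and M.~Zampetakis. Deterministic nonsmooth nonconvex optimization. In \emph{COLT}, 2023. arXiv:2302.08300.

\bibitem[Kong and Lewis(2022)]{KongLewis}
S.~Kong and A.~S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652, 2022.

\bibitem[Kornowski(2026a)]{Kornowski-a}
G.~Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

\bibitem[Kornowski(2026b)]{Kornowski-b}
G.~Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

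\bibitem[Kornowski and Shamir(2022)]{KS}
G.~Kornowski and O.~Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346, 2022.

\bibitem[Nemirovski and Yudin(1983)]{NY}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2018)]{Nesterov}
Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.

\bibitem[Novikoff(1962)]{Novikoff}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Tian and So(2022)]{TianSo}
L.~Tian and A.~M.-C. So. No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. arXiv:2210.06907, 2022.

\bibitem[Zhang et~al.(2020)]{Zhang}
J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.

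\bibitem[Zhou and Suzuki(2026)]{ZhouSuzuki}
H.~Zhou and T.~Suzuki. On the complexity of finding stationary points of $p$-th order H\"older smooth functions in one dimension. arXiv:2610.16295, 2026.

\end{thebibliography}

\appendix
\section{Related Work}\label{app:related}

The impossibility of deterministic dimension-free rates for Lipschitz functions is due to \citet{JKLSZ}; see also \citet{KS} and \citet{TianSo}. \citet{Kornowski-b} and \citet{DingYuan} showed that the complexity is exponential in the dimension. These results place no bound on the smoothness of the hard instance. For smooth functions, the upper bounds of \citet{KS} and \citet{JKLSZ} use a binary search of \citet{Davis}. \citet{KongLewis} analyze bisection in terms of a nonconvexity modulus, and show that their bound for a single line search is optimal. We are not aware of an earlier lower bound that multiplies $\delta^{-1}\epsilon^{-3}$ by $\log H$, or of an earlier trade-off between values and gradients for this problem.

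For the stricter goal $\norm{\nabla f(\x)}\le\epsilon$ on the class of $H$-smooth functions, gradient descent is optimal in high dimension even with function values \citep{Carmon}. In one dimension, \citet{Chewi} showed that either randomness or function values improve on it, and that it is optimal without both. \citet{ZhouSuzuki} study such questions under higher-order smoothness. For Goldstein stationarity, lower bounds against deterministic algorithms with no function values appear in \citet{Zhang} and \citet{JKLSZ}.

Our lower bound takes from \citet{JKLSZ} the idea of reporting one fixed gradient while the true descent direction stays hidden. Choosing new directions orthogonal to past queries is classical \citep{NY,Carmon}. Univariate functions with misleading derivatives at the queried points appear in \citet{JKLSZ}, \citet{KongLewis} and \citet{Chewi}. As in \citet{Kornowski-a}, we rule out stationarity by exhibiting one direction that correlates with all nearby gradients.

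On the algorithmic side, the bound on $\norm\sv$ in Lemma~\ref{lem:collect} is the perceptron argument \citep{Novikoff}. Taking short steps along a direction that is learned online follows \citet{CMO}. Running a method optimistically and extracting a certificate when it fails is in the spirit of \citet{Guilty}. An iteration of \textsc{Drift} is a Nesterov step with frozen momentum, and the shift in Lemma~\ref{lem:audit} resembles the one in the standard proof of cocoercivity \citep{Nesterov}.

\end{document}
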